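\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Ical}{\mathcal{I}}
\newcommand{\Jcal}{\mathcal{J}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Bcal}{\mathcal{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TC}{\mathrm{TC}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Distributed Hypothesis Testing Exponents Determine a Positive Channel on the Support of Its Unique Capacity-Achieving Input}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Distributed binary hypothesis testing over a discrete memoryless channel is considered, with vanishing type 1 error probability. For testing against conditional independence, the optimal type 2 error exponent (T2-EE) is known to depend on the channel only through its capacity. It is shown that general hypotheses admit no such reduction. Call a channel regular if its transition probabilities and capacity are positive and its capacity-achieving input distribution is unique. Two regular channels that give the same optimal T2-EE in every test, at one common bandwidth ratio, coincide on the supports of these distributions, up to relabeling and the merging of equivalent outputs. At unequal bandwidth ratios, suitable tensor powers coincide. When the supports are full, these conditions are also sufficient. Consequently, no finite list of continuous channel parameters determines the T2-EE, even for binary-input symmetric channels. For every regular channel, tests are also constructed in which, at a suitable bandwidth ratio, every nearly optimal deterministic encoder is essentially uncoded.
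\end{abstract}

\section{Introduction}

When data is sent over a noisy link to be reconstructed, one number describes the link. Two discrete memoryless channels (DMCs) of equal capacity support the same distortions for every memoryless source, which is why compression and channel coding can be designed separately. In many sensing systems the data is sent only so that a decision can be made. It is then natural to ask what description of the link takes the place of capacity.

We study this question for distributed hypothesis testing (HT) over a DMC, a model introduced by Sreekumar and G\"und\"uz \cite{SG17}. An observer sees $k$ samples of a source $U$ and may use the channel $\tau k$ times. A detector sees the channel output and $k$ samples of a source $V$, and must decide whether the joint distribution is $P_{UV}$ or $Q_{UV}$. Performance is measured by the optimal type 2 error exponent (T2-EE) as the type 1 error probability vanishes.

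For noiseless links, Ahlswede and Csisz\'ar \cite{AC} gave a multi-letter formula and solved testing against independence. Better general lower bounds appear in \cite{Han,SHA}. Testing against conditional independence (TACI) is solved for one observer in \cite{RW}, and testing against dependence in \cite{WW}. For noisy links, \cite{SG17} showed that the optimal T2-EE of TACI involves only the capacity, and observed that the reliability function plays no part. Without side information, the channel enters only through the largest divergence between two of its rows \cite[Remark 4]{SG20}. With a sublinear number of channel uses, it matters only whether the channel is fully connected \cite{BSW}. For general hypotheses, \cite{SG20,SW} give lower bounds based on unequal error protection, and \cite{SG20} gives an example in which hybrid coding beats its separation-based scheme. These works leave open which features of the channel the \emph{optimal} exponent depends on.

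We answer this for channels with positive transition probabilities, positive capacity and a unique capacity-achieving input distribution. The optimal exponents determine the whole transition matrix on the support of that distribution, up to relabeling and the merging of equivalent outputs. When the support is full, as it is for binary inputs, this classifies the channels completely. Any description of such a channel from which all optimal T2-EEs can be computed must therefore identify the channel. The proof does not evaluate the exponent, for which no general single-letter formula is known even over noiseless links. It constructs tests that force the encoder to be local, and then reads the channel off the encoder.

Our comparison of channels is in the tradition of \cite{Shannon,KM}, but it allows a different block code of unbounded length for each test. The closest rigidity results that we know concern isomorphisms of correlated sources \cite{Marton} and secure non-interactive simulation \cite{KMN,BMNP}, where spectral arguments and junta theorems show that a simulation is local. In those problems a simulation is given, whereas here only inequalities between exponents are given. We also use the spectral argument of Witsenhausen \cite{Wit}, a variant of the Friedgut--Kalai--Naor theorem \cite{FKN,JOW}, and the reconstruction of a kernel from a random array \cite{Vershik}. The variational bound in Lemma \ref{lem:post} is a noisy-channel analogue of the multi-letter Han bound in \cite{WW}.

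\textbf{Notations:} All alphabets are finite and logarithms are natural. The row $W(\cdot|x)$ of a channel is written $W_x$, and $qW$ is the output distribution under input distribution $q$. The point mass at $x$ is $\delta_x$, and $\ip{q}{w}=\sum_xq(x)w(x)$. The total correlation of random variables (r.v.'s) $Z_1,\ldots,Z_m$ is $\TC(Z^m)=\sum_jH(Z_j)-H(Z^m)$. It is at least the sum of the total correlations of any disjoint subfamilies. Lexicographic order is denoted by $\geq_{\rm lex}$.

\section{System Model}

A \emph{test} is a pair $T=(P_{UV},Q_{UV})$. As in \cite{SG17}, we require $P_U=Q_U$, $P_V=Q_V$ and $Q_{UV}>0$. The samples $(U^k,V^k)$ are independent and identically distributed (i.i.d.) according to $P_{UV}$ under $H_0$ and $Q_{UV}$ under $H_1$. An encoder $f$ maps $U^k$ to $n\leq\tau k$ inputs of a DMC $W$, where $\tau>0$ is the \emph{bandwidth ratio}. The detector observes $V^k$ and the output $Y^n$. As the permitted type 1 error probability tends to zero, the optimal T2-EE tends to
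\begin{equation}
\theta_W(T,\tau)=\sup_{k,\ n\leq\tau k,\ f}\ \frac1kD(P_{Y^nV^k}\|Q_{Y^nV^k}); \label{theta}
\end{equation}
see \cite[Lemma 1]{SG17} and \cite[eq.~(6)]{SG20}. By joint convexity of the divergence, deterministic encoders suffice in \eqref{theta}.

We write $(W',\tau')\succeq(W,\tau)$ if $\theta_{W'}(T,\tau')\geq\theta_W(T,\tau)$ for every test $T$. The two pairs are \emph{equivalent} if equality holds for every test.

A channel $W$ is \emph{regular} if all its entries are positive, its capacity $C$ is positive, and its capacity-achieving input distribution $\pi$ is unique. Every positive channel with two or more inputs and linearly independent rows is regular. We denote the support of $\pi$ by $\X$, call its elements \emph{active}, and put $\omega=\pi W$. Recall that $D(W_x\|\omega)\leq C$ for all $x$, with equality on $\X$ \cite{Gallager}. Hence the active rows are linearly independent: if $\sum_{x\in\X}c(x)W_x=0$, then $\pi+tc$ also achieves capacity for small $t$.

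The \emph{core} $W^\circ$ is obtained by deleting the inactive inputs and then merging outputs whose columns are proportional. Two channels are \emph{isomorphic}, written $\cong$, if they differ by permutations of rows and columns.

We attach four numbers to a regular channel. Let $d(x,z)=D(W_x\|W_z)$, let $X,Z$ be independent with law $\pi$, and set
\[
J=\E\,d(X,Z),\qquad \bar d(x,z)=d(x,z)-\E\,d(x,Z)-\E\,d(X,z)+J .
\]
On $\X\times\X$, take a singular value decomposition
\begin{equation}
\bar d(x,z)=\sum_l\sigma_l\,\alpha_l(x)\tilde\alpha_l(z),\qquad\sigma_l>0, \label{svd}
\end{equation}
where $(\alpha_l)$ and $(\tilde\alpha_l)$ are orthonormal families of zero-mean functions in $L^2(\pi)$. Put $\nu=\sum_l\sigma_l$. Finally, let
\[
K(x,y)=\frac{W(y|x)}{\omega(y)},\qquad \Lambda=\big(K(x,Y)\big)_{x\in\X}\ \text{ with }Y\sim\omega,\qquad h=H(\Lambda).
\]
Thus $h$ is the output entropy of the core. The \emph{signature} of $W$ is $s(W)=(C,J,\nu,-h)$. Primed symbols will refer to a second channel $W'$.

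\begin{theorem}\label{thm:order}
Let $W,W'$ be regular and suppose that $(W',\tau')\succeq(W,\tau)$. Then
\[
\tau's(W')\geq_{\rm lex}\tau s(W).
\]
If equality holds, then $\tau/\tau'$ is rational, and
\begin{equation}
(W^\circ)^{\otimes a}\cong(W'^\circ)^{\otimes b}\quad\text{for all positive integers $a,b$ with }a/b=\tau/\tau'. \label{iso}
\end{equation}
\end{theorem}

The proof is given in Section \ref{sec:emul}. Our main result follows from it.

\begin{theorem}\label{thm:main}
Let $W,W'$ be regular. If $(W,\tau)$ and $(W',\tau')$ are equivalent, then $\tau/\tau'$ is rational and \eqref{iso} holds. In particular, equivalence at $\tau=\tau'$ implies $W^\circ\cong W'^\circ$. If all inputs of both channels are active, the converse holds as well.
\end{theorem}
\begin{IEEEproof}
Applying Theorem \ref{thm:order} in both directions gives $\tau's(W')=\tau s(W)$, and hence the first claim. For the converse, the merged output is a sufficient statistic, so merging does not change \eqref{theta}. Also $\theta_W(T,\tau)=\theta_{W^{\otimes a}}(T,\tau/a)$. Indeed, a code for $W^{\otimes a}$ is a code for $W$, and $a$ independent copies of a code for $W$ form a code for $W^{\otimes a}$. Since $\tau/a=\tau'/b$, \eqref{iso} gives equivalence.
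\end{IEEEproof}

The theorem applies to each link of the $L$-observer model of \cite{SG17}, since the other observations can be taken constant.

\begin{corollary}\label{cor}
Fix $\tau>0$.
\begin{enumerate}[(i)]
\item Let $\Phi$ be any continuous map from the positive channels with two inputs and $2m+2$ outputs to $\mathbb R^m$. There are two symmetric channels with the same value of $\Phi$ whose optimal T2-EEs differ in some test.
\item There are two regular channels with the same capacity, the same divergences $d(x,z)$, and the same random-coding, sphere-packing and expurgated exponents at all rates, each of which has a strictly larger optimal T2-EE than the other in some test.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
(i) Consider the channel that picks one of $m+1$ binary symmetric channels (BSCs) uniformly and reveals its choice at the output. Let the crossover probabilities be $0<p_1<\cdots<p_{m+1}<1/2$. Different parameter vectors give regular channels with non-isomorphic cores. By invariance of domain, $\Phi$ is not injective on this open subset of $\mathbb R^{m+1}$. Now apply Theorem \ref{thm:main}.

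(ii) Take two of the five non-isomorphic symmetric $2$-$(15,7,3)$ designs \cite{CD}. In each, let points be inputs and blocks be outputs, with $W(y|x)=2/22$ if $x\in y$ and $1/22$ otherwise. The Gram matrix of the rows of $22W$ has diagonal entries $36$ and other entries $32$, so the rows are independent. The rows are permutations of one another, and so are the columns. Thus the uniform input is optimal for capacity and for Gallager's function \cite{Gallager}, and these agree for the two channels. Any two distinct rows form the same pair up to a permutation of outputs. Hence the divergences, expurgated exponents and signatures agree too. Each channel is its own core, and the two are not isomorphic. By Theorem \ref{thm:order}, neither dominates the other.
\end{IEEEproof}

\begin{remark}
Each restriction in Theorem \ref{thm:main} has a reason. Without positivity, noiseless binary and ternary links with equal $\tau C$ are equivalent, although $\tau/\tau'$ is irrational. Without uniqueness, a BSC is equivalent to the four-input channel that passes a uniformly chosen one of two input bits through that BSC and reveals which. Finally, adding an input whose row is a proper mixture of distinct rows changes no exponent, so inactive inputs cannot be determined in general.
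\end{remark}

\begin{remark}
Strict domination at equal capacity does occur. Let $W$ pick one of two BSCs with crossover probabilities $0<p_1<p_2<1/2$ uniformly and reveal its choice. Let $W'$ do the same but hold the choice for two uses. Run a code for $W$ on two independent source blocks, and send their $j$th symbols together over $W'$. Conditioned on the choices, the divergences add, so $(W',\tau/2)\succeq(W,\tau)$. The cores of $W^{\otimes2}$ and $W'$ have $16$ and $8$ outputs, so the inequality is strict in some test. Here slower fading never hurts and sometimes helps. The two scaled signatures differ only in their last coordinate.
\end{remark}

It was suggested in \cite{SG17} that optimal testing needs channel inputs correlated with the data. For TACI, separate coding was later shown to suffice \cite{SG20}. For general hypotheses, the suggestion holds in a strong form.

\begin{theorem}\label{thm:uncoded}
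For every regular $W$ there is an integer $m_0$, equal to $1$ if $|\X|=2$, with the following property. For every $\eta>0$ there are an integer $N$ and a test $T$, in which each sample of $U$ consists of $N$ i.i.d.\ letters with law $\pi$, such that the following holds for all $\ell$. If a deterministic encoder $f=(f_1,\ldots,f_n)$ maps $\ell$ samples to $n=\ell N$ channel inputs and
\[
\frac1\ell D(P_{Y^nV^\ell}\|Q_{Y^nV^\ell})\geq\theta_W(T,N)-1,
\]
then $\frac1n\sum_j\Pr(f_j\neq g_j)\leq\eta$ for some maps $g_j$, each depending on at most $m_0$ of the $n$ source letters.
\end{theorem}

In the next section, we introduce a channel emulation problem and derive Theorems \ref{thm:order} and \ref{thm:uncoded} from the structure of its solutions.

\section{Channel Emulation Problem}\label{sec:emul}

Throughout, $W$ and $W'$ are regular. The functions $d'$ and $\log K'$ are defined and bounded on all inputs of $W'$, active or not. A \emph{finite list} is a finite set that depends only on $W$ and $W'$.

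A \emph{probe} consists of a r.v.\ $V=(A,S)$ with $A\sim\pi$, together with distributions $q_v$ on $\X$ such that $\E\,q_V=\pi$. It describes the hypotheses $H_0:U=A$ and $H_1:U\sim q_V$, which have the same marginals. Uncoded transmission over $W$ yields the divergence
\[
D(q)=\E\,D(W_A\|q_VW).
\]
A map $f$ from $\X^k$ to $n$ inputs of $W'$ yields
\begin{equation}
D_f(q)=\E\log\frac{\prod_jK'(f_j(A^k),Y_j)}{\sum_{u\in\X^k}q_{V^k}(u)\prod_jK'(f_j(u),Y_j)}. \label{Df}
\end{equation}
Here $q_{V^k}(u)=\prod_iq_{V_i}(u_i)$, and $Y^n$ is the output of $W'$ with input $f(A^k)$. We use the following countable family of probes.
\begin{enumerate}[(a)]
\item \emph{Independence probe:} $q_v=\pi$. Then $D(q)=C$.
\item \emph{Pair probes:} Let $M(x,z)=\sum_l\alpha_l(x)\tilde\alpha_l(z)$, with the functions in \eqref{svd}. For small rational $t\geq0$, let $(A,S)$ have law $\pi(x)\pi(z)(1+tM(x,z))$, and let $q_V=\delta_S$. Then $D(q)=J+t\nu$.
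\item \emph{Sparse probes:} Fix $x\in\X$, a rational distribution $p>0$ on $\X$, and a rational $0<\beta<\frac12\min\pi$. Let $S\in\{0,1,2\}$ be independent of $A$, with $\Pr(S=1)=\beta^3$ and $\Pr(S=2)=\beta^2$. Put
\[
q_V=\begin{cases}p,&V=(x,1),\\ \hat p\triangleq\pi-\beta\pi(x)(p-\pi),&S=2,\\ \pi,&\text{otherwise.}\end{cases}
\]
For a positive random vector $\Gamma$, let $G_\Gamma(x,p)=-\E[\Gamma(x)\log\ip{p}{\Gamma}]$. Since $\E\ip{\hat p}{\Lambda}=1$, Jensen's inequality gives
\begin{equation}
D(q)=C+\beta^3\pi(x)G_\Lambda(x,p)-\beta^2\,\E\log\ip{\hat p}{\Lambda}\geq C+\beta^3\pi(x)G_\Lambda(x,p). \label{sparse}
\end{equation}
\end{enumerate}

An \emph{emulation at rate $r$} is a sequence of deterministic maps $f$, with $k\to\infty$ and $n=\lfloor rk\rfloor$, such that
\begin{equation}
\liminf D_f(q)/k\geq D(q)\quad\text{for every probe in (a)--(c)}. \label{emul}
\end{equation}
All $o(k)$ terms below are taken along this sequence.

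Domination allows a different encoder for each test, while \eqref{emul} asks one encoder to serve all probes. The next lemma bridges this gap by mixing the alternatives with weights that make them equally hard.

\begin{lemma}\label{lem:mix}
Enumerate the probes as $q^1,q^2,\ldots$, starting with (a).
\begin{enumerate}[(i)]
\item For each $m$ and all large $N$, there is a test $T$ with $P_U=\pi^{\otimes N}$ that has the following property. If a deterministic encoder $f$ for $W'$ acts on $\ell$ samples and yields divergence at least $\ell(\theta_W(T,N)-1)$, then $D_f(q^l)/k\geq D(q^l)-1/m$ for all $l\leq m$, where $k=\ell N$.
\item If $(W',\tau')\succeq(W,\tau)$, then there is an emulation at rate $r=\tau'/\tau$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
(i) Let $V$ consist of $A$ and the r.v.'s $S$ of the first $m$ probes, taken conditionally independent given $A$. Discard values of probability zero. The probes then have a common null distribution $P$ and alternatives $Q_1,\ldots,Q_m$. Define
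\[
T=(P^{\otimes N},\bar Q),\qquad\bar Q=\sum_{l\leq m}\frac{e^{ND(q^l)}}{\Omega}\,Q_l^{\otimes N},\qquad\Omega=\sum_{l\leq m}e^{ND(q^l)}.
\]
This is a test, because the marginals agree and $Q_1>0$.

Send one sample uncoded over $N$ uses of $W$. Let $Z_l$ be the detector's log-likelihood ratio of $P^{\otimes N}$ against $Q_l^{\otimes N}$. Under $H_0$ it is a sum of $N$ bounded i.i.d.\ terms, each of mean $D(q^l)$. Therefore
\begin{align*}
\theta_W(T,N)&\geq\log\Omega-\E\log\sum_le^{ND(q^l)-Z_l}\\
&\geq\log\Omega-\log m-\sum_l\E|Z_l-ND(q^l)|\geq\log\Omega-c_m\sqrt N,
\end{align*}
where $c_m$ does not depend on $N$. On the other hand, $\bar Q^{\otimes\ell}\geq(e^{ND(q^l)}/\Omega)^\ell Q_l^{\otimes k}$. So the divergence that $f$ yields in $T$ is at most $D_f(q^l)+\ell\log\Omega-kD(q^l)$. Combining the two bounds gives $D_f(q^l)/k\geq D(q^l)-(c_m\sqrt N+1)/N$.

(ii) Lemma \ref{lem:scale} in Appendix \ref{app:scale} gives $\theta_{W'}(T,rN)\geq\theta_W(T,N)$ for $N\geq\tau$. Hence an encoder as in (i) exists with $n\leq rk$. Pad it with constant inputs, and let $m\to\infty$ with $N\geq m$.
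\end{IEEEproof}

We next show that, when the first three coordinates of the signatures match, an emulation can only regroup independent pieces of the source letters.

\begin{lemma}\label{lem:local}
If there is an emulation at rate $r$, then $r(C',J',\nu')\geq_{\rm lex}(C,J,\nu)$. Suppose that equality holds. Then there are an integer $m_0$ and an injective $\alpha:\X'\to\mathbb R$, depending only on the channels, such that every emulation at rate $r$ admits sets $\Jcal\subseteq\{1,\ldots,n\}$ of size $n-o(k)$ and maps $g_j:\X^k\to\X'$, $j\in\Jcal$, with the following properties.
\begin{enumerate}[(i)]
\item Each $g_j(A^k)$ has law $\pi'$, and $\sum_{j\in\Jcal}\Pr(f_j(A^k)\neq g_j(A^k))=o(k)$.
\item $\alpha(g_j(u))=\sum_{i\in\Ical_j}\xi_{ji}(u_i)$, where $|\Ical_j|\leq m_0$ and the $\xi_{ji}$ are non-constant functions from a finite list.
\item The r.v.'s $\xi_{ji}(A_i)$, $j\in\Jcal$, $i\in\Ical_j$, are mutually independent.
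\end{enumerate}
\end{lemma}
\begin{IEEEproof}
\emph{Step 1: capacity.} Let $X_j=f_j(A^k)$. For probe (a),
\[
D_f(q)=I(X^n;Y^n)=\sum_jI(X_j;Y_j)-\TC(Y^n)\leq nC'.
\]
Hence $rC'\geq C$. Assume equality. Then $\TC(Y^n)=o(k)$ and $\sum_j(C'-I(X_j;Y_j))=o(k)$. By compactness and the uniqueness of $\pi'$,
\begin{equation}
\sum_j\|P_{X_j}-\pi'\|_1=o(k). \label{marg}
\end{equation}
Let $\tilde f_j$ be $f_j$ with its inactive values replaced by a fixed active one. By \eqref{marg}, this changes $o(k)$ symbols in expectation.

\emph{Step 2: the numbers $J$ and $\nu$.} For a pair probe, both $A^k$ and $S^k$ have law $\pi^{\otimes k}$. Using \eqref{marg},
\begin{equation}
D_f(q)=\sum_j\E\,d'(f_j(A^k),f_j(S^k))=nJ'+\sum_{j,l}\sigma'_l\,\E[\phi_{jl}(A^k)\psi_{jl}(S^k)]+o(k), \label{pair}
\end{equation}
where $\phi_{jl}=\alpha'_l\circ\tilde f_j$ and $\psi_{jl}=\tilde\alpha'_l\circ\tilde f_j$.

Let $\phi=\sum_{\Ecal\subseteq\{1,\ldots,k\}}\phi_\Ecal$ denote the orthogonal (Efron--Stein) decomposition in $L^2(\pi^{\otimes k})$ \cite[Ch.~8]{OD}, and let $\phi^{(1)}=\sum_i\phi_{\{i\}}$. The kernel $M$ has zero mean in each argument and operator norm at most one on $L^2(\pi)$. So for $0\leq t\leq1$,
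\[
\E[\phi(A^k)\psi(S^k)]=\sum_\Ecal t^{|\Ecal|}\,\E[\phi_\Ecal\cdot M^{\otimes\Ecal}\psi_\Ecal]\leq\E\phi\,\E\psi+t\|\phi^{(1)}\|\,\|\psi\|+t^2\|\phi\|\,\|\psi\|.
\]
The functions $\phi_{jl},\psi_{jl}$ are uniformly bounded. By \eqref{marg}, their means differ from $0$, and their norms from $1$, by amounts whose absolute values sum to $o(k)$. Thus \eqref{emul} and \eqref{pair} give
\[
J+t\nu\leq rJ'+rt\,\liminf\frac1n\sum_{j,l}\sigma'_l\|\phi_{jl}^{(1)}\|+rt^2\nu'.
\]
The $\liminf$ is at most $\nu'$. Taking $t=0$ gives $J\leq rJ'$. If $J=rJ'$, dividing by $t$ and letting $t\downarrow0$ gives $\nu\leq r\nu'$. This proves the first claim. If also $\nu=r\nu'$, the $\liminf$ equals $\nu'$. Since $\|\phi_{jl}^{(1)}\|\leq\|\phi_{jl}\|$, this forces
\begin{equation}
\sum_j\|\phi_{jl}-\phi_{jl}^{(1)}\|^2=o(k)\quad\text{for every }l. \label{deg1}
\end{equation}

\emph{Step 3: locality.} The functions $\alpha'_l$ separate the active inputs. Indeed, if they all agree at $x$ and $z$, then $\bar d'(x,\cdot)=\bar d'(z,\cdot)$, and so
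\[
d'(x,z)+d'(z,x)=\bar d'(x,z)+\bar d'(z,x)-\bar d'(x,x)-\bar d'(z,z)=0.
\]
Then $W'_x=W'_z$, and hence $x=z$. Some linear combination $\alpha$ of the $\alpha'_l$ is therefore injective. It has zero mean under $\pi'$, and \eqref{deg1} holds for $\alpha\circ\tilde f_j$.

Lemma \ref{lem:fkn} in Appendix \ref{app:fkn} now applies to all but $o(k)$ indices $j$. It gives maps $g_j$ with $\sum_j\Pr(f_j\neq g_j)=o(k)$, such that $\alpha\circ g_j$ is a sum of functions of at most $m_0$ single letters. Up to the names of the coordinates, these maps come from a finite list, and so do their laws. By \eqref{marg}, all but $o(k)$ of the laws equal $\pi'$. Keep only these indices, center the summands, and drop those that vanish. This gives (i) and (ii).

\emph{Step 4: independence.} Let $\tilde Y_j$ be the output of $W'$ with input $g_j(A^k)$, coupled so that $\tilde Y_j=Y_j$ whenever $g_j(A^k)=f_j(A^k)$. The two output sequences differ in $o(k)$ places in expectation. By Fano's inequality, their joint entropies differ by $o(k)$, as do the sums of their marginal entropies. Hence $\TC(\tilde Y_\Jcal)=o(k)$. The active rows of $W'$ are linearly independent, so Lemma \ref{lem:pieces} in Appendix \ref{app:pieces} gives (iii) after $o(k)$ more indices are deleted.
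\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:uncoded}]
Take $W'=W$ and $r=1$. If $|\X|=2$, then $|\Ical_j|=1$ in Lemma \ref{lem:local}, because a sum of two or more independent non-constant r.v.'s takes at least three values. So we may take $m_0=1$ in that case. Suppose that the claim fails for some $\eta$. For each $m$, choose a violating encoder for the test in Lemma \ref{lem:mix}(i), with $N\geq m$. These encoders form an emulation at rate $1$, which contradicts Lemma \ref{lem:local}(i) and (ii).
\end{IEEEproof}

From now on, assume that there is an emulation at rate $r$ and that $r(C',J',\nu')=(C,J,\nu)$. Write $\tilde Y=(\tilde Y_j)_{j\in\Jcal}$. By Lemma \ref{lem:local}, the $g_j(A^k)$ are i.i.d.\ with law $\pi'$, so the $\tilde Y_j$ are i.i.d.\ with law $\omega'$. Let $\Ncal_i=\{j\in\Jcal:i\in\Ical_j\}$. Since the $\xi_{ji}(A_i)$ are independent and non-constant, $|\Ncal_i|\leq\log_2|\X|$. Define
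\[
\kappa_{ji}(x,y)=\E[K'(g_j(A^k),y)\,|\,A_i=x],\qquad\Lambda_i(x)=\prod_{j\in\Ncal_i}\kappa_{ji}(x,\tilde Y_j),\qquad\mu_i(x)=\pi(x)\Lambda_i(x).
\]
Note that $\kappa_{ji}$ depends on $x$ only through $\xi_{ji}(x)$.

Let $\Ecal$ be a set of source indices whose sets $\Ncal_i$ are pairwise disjoint. By Lemma \ref{lem:local}(iii), the $\tilde Y_j$ remain independent given $A_\Ecal=u_\Ecal$. The conditional density of $\tilde Y_j$ relative to $\omega'$ is $\kappa_{ji}(u_i,\cdot)$ if $j\in\Ncal_i$ for some $i\in\Ecal$, and $1$ otherwise. By Bayes' rule,
\begin{equation}
\Pr(A_\Ecal=u_\Ecal\,|\,\tilde Y)=\prod_{i\in\Ecal}\mu_i(u_i). \label{prod}
\end{equation}
In particular, $\mu_i$ is the posterior of $A_i$. Hence $\ip{\pi}{\Lambda_i}=1$ and $\E\Lambda_i(x)=1$.

The vectors $\Lambda_i$ are positive, and both their values and their laws come from finite lists. Passing to a subsequence, we may assume that the average of the laws of $\Lambda_1,\ldots,\Lambda_k$ converges to the law of a random vector $\bar\Lambda$. The sparse probes identify this limit.

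\begin{lemma}\label{lem:post}
$\bar\Lambda$ has the same law as $\Lambda$.
\end{lemma}
\begin{IEEEproof}
\emph{Step 1: a variational bound.} Fix a sparse probe. The numerator in \eqref{Df} contributes $\sum_j\E\,D(W'_{X_j}\|\omega')\leq nC'\leq kC$. Since $\log K'$ is bounded, we may drop the factors $j\notin\Jcal$ in the denominator and replace $Y_j$ by $\tilde Y_j$, at a cost of $o(k)$.

Let $\hat U\in\X^k$ be drawn from a conditional distribution $\rho(\cdot|V^k,\tilde Y)$. For positive weights $w$, we have $-\log\sum_uw(u)\leq\E_\rho\log(\rho(\hat U)/w(\hat U))$. Hence
\[
D_f(q)\leq kC+\E\log\frac{\rho(\hat U|V^k,\tilde Y)}{q_{V^k}(\hat U)\prod_{j\in\Jcal}K'(f_j(\hat U),\tilde Y_j)}+o(k).
\]
The maps $f$ and $g$ may differ greatly on atypical sequences. But if $\hat U$ has law exactly $\pi^{\otimes k}$, Lemma \ref{lem:local}(i) lets us replace $f_j$ by $g_j$ at a cost of $o(k)$. The posterior of $A^k$ is $\mu(u|\tilde Y)=\pi^{\otimes k}(u)\prod_{j\in\Jcal}K'(g_j(u),\tilde Y_j)$. So for such $\hat U$,
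\begin{equation}
D_f(q)\leq kC+\E\log\frac{\rho(\hat U|V^k,\tilde Y)}{\mu(\hat U|\tilde Y)}+\sum_i\E\log\frac{\pi(\hat U_i)}{q_{V_i}(\hat U_i)}+o(k). \label{var}
\end{equation}

\emph{Step 2: the choice of $\rho$.} Call $i$ \emph{marked} if $S_i\neq0$. Let $\Ecal$ be the set of marked $i$ such that $\Ncal_i\cap\Ncal_{i'}=\emptyset$ for every other marked $i'$. For a distribution $p'$ on $\X$, let $\mu_i^{p'}=p'\Lambda_i/\ip{p'}{\Lambda_i}$, so that $\mu_i^\pi=\mu_i$. For $i\in\Ecal$, draw $\hat U_i$ independently from
\[
\rho_i=\begin{cases}\mu_i^p,&V_i=(x,1),\\ \mu_i-\beta\mu_i(x)(\mu_i^p-\mu_i),&S_i=2,\\ \mu_i,&\text{otherwise.}\end{cases}
\]
These are distributions for small $\beta$, because the $\mu_i$ are uniformly bounded below. Draw the remaining coordinates from $\mu(\cdot|\tilde Y)$ conditioned on $\hat U_\Ecal$.

Condition on $\tilde Y$ and on the set of marked indices, which determines $\Ecal$. By \eqref{prod}, the $V_i$, $i\in\Ecal$, are then independent. The events $V_i=(x,1)$ and $S_i=2$ have conditional probabilities $\beta\mu_i(x)/(1+\beta)$ and $1/(1+\beta)$. So $\rho_i$ averages to $\mu_i$, and $\hat U_\Ecal$ has conditional law $\prod_{i\in\Ecal}\mu_i$. By \eqref{prod} again, $(\hat U,\tilde Y)$ has the same law as $(A^k,\tilde Y)$. Thus \eqref{var} applies.

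\emph{Step 3: the cost.} We have $\rho/\mu=\prod_{i\in\Ecal}\rho_i/\mu_i$. Given $(V^k,\tilde Y)$, an index $i\in\Ecal$ therefore contributes
\[
-\log\ip{q_{V_i}}{\Lambda_i}+D\big(\rho_i\,\big\|\,\mu_i^{q_{V_i}}\big)
\]
to \eqref{var}. Each $\Ncal_i$ meets boundedly many others, so a marked index lies outside $\Ecal$ with conditional probability $O(\beta^2)$. Also, $S^k$ is independent of $(A^k,\tilde Y)$. The nonzero contributions of index $i$ are as follows, with constants depending only on $W,W'$ and $p$.
\begin{itemize}
\item The event $\{i\in\Ecal,\ V_i=(x,1)\}$ contributes $\beta^3\pi(x)G_{\Lambda_i}(x,p)+O(\beta^5)$.
\item On $\{i\in\Ecal,\ S_i=2\}$, both $\rho_i$ and $\mu_i^{\hat p}$ equal $\mu_i+O(\beta)$, so their divergence is $O(\beta^2)$. Moreover, $\ip{\hat p}{\Lambda_i}=1+O(\beta)$ has mean one, so its logarithm has mean $O(\beta^2)$. This event contributes $O(\beta^4)$.
\item The event that $i$ is marked but outside $\Ecal$ has probability $O(\beta^4)$ and bounded cost.
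\end{itemize}
Hence
\[
D_f(q)\leq kC+\beta^3\pi(x)\sum_iG_{\Lambda_i}(x,p)+O(\beta^4)k+o(k).
\]
Compare this with \eqref{sparse} using \eqref{emul}, and let $\beta\downarrow0$. By continuity in $p$, we obtain
\begin{equation}
G_{\bar\Lambda}(x,p)\geq G_\Lambda(x,p)\quad\text{for all $x\in\X$ and all distributions }p>0. \label{Gineq}
\end{equation}

\emph{Step 4: moments.} Consider the symmetric multilinear forms
\[
\Delta_m(w_1,\ldots,w_m)=\E\prod_{l\leq m}\ip{w_l}{\bar\Lambda}-\E\prod_{l\leq m}\ip{w_l}{\Lambda}.
\]
Suppose that the two laws differ. Both vectors are bounded, so there is a least $m$ with $\Delta_m\neq0$. Their means agree, so $m\geq2$. Since $\ip{\pi}{\bar\Lambda}=\ip{\pi}{\Lambda}=1$, the form $\Delta_m$ vanishes whenever one of its arguments is $\pi$. For $w$ with $\sum_xw(x)=0$, expanding the logarithm gives
\[
G_{\bar\Lambda}(x,\pi+tw)-G_\Lambda(x,\pi+tw)=\frac{(-t)^{m-1}}{m-1}\Delta_m(\delta_x,w,\ldots,w)+O(t^m).
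\]
By \eqref{Gineq}, $(-1)^{m-1}\Delta_m(\delta_x,w,\ldots,w)\geq0$ for every $x$. The $\pi$-average of these numbers is zero, so they all vanish, and $\Delta_m(w,\ldots,w)=0$. Every vector is such a $w$ plus a multiple of $\pi$. Hence $\Delta_m$ vanishes on the diagonal, and $\Delta_m=0$ by polarization. This is a contradiction.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:order}]
Put $r=\tau'/\tau$. By Lemmas \ref{lem:mix} and \ref{lem:local}, it remains to treat the case $r(C',J',\nu')=(C,J,\nu)$. We must show that $rh'\leq h$, and that equality implies that $r$ is rational and \eqref{iso} holds.

\emph{Step 1: the kernel factorizes.} We have $I(A_i;\tilde Y)=\E\sum_x\pi(x)\Lambda_i(x)\log\Lambda_i(x)$. So Lemma \ref{lem:post} gives $\sum_iI(A_i;\tilde Y)=kC+o(k)$. The $\tilde Y_j$ are independent both unconditionally and given $A_i$, so $I(A_i;\tilde Y)=\sum_{j\in\Ncal_i}I(A_i;\tilde Y_j)$. Since $I(A_{\Ical_j};\tilde Y_j)=C'$, it follows that
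\[
\sum_{j\in\Jcal}\Big(I(A_{\Ical_j};\tilde Y_j)-\sum_{i\in\Ical_j}I(A_i;\tilde Y_j)\Big)=o(k).
\]
The $j$th term is the conditional total correlation of $A_{\Ical_j}$ given $\tilde Y_j$. It is nonnegative and comes from a finite list, so it is zero for all but $o(k)$ indices. When it is zero,
\begin{equation}
K'(g_j(u),y)=\prod_{i\in\Ical_j}\kappa_{ji}(u_i,y)\quad\text{for all }u,y. \label{fact}
\end{equation}
Delete the other indices from $\Jcal$, and redefine $\Ncal_i$ and $\Lambda_i$ accordingly. Only $o(k)$ of the $\Lambda_i$ change, so their average law has the same limit.

\emph{Step 2: the number $h$.} Let $\Lambda'_j=(K'(x,\tilde Y_j))_{x\in\X'}$. These vectors determine the $\Lambda_i$. Conversely, \eqref{fact} gives
\[
\prod_{j\in\Jcal}\Lambda'_j(g_j(u))=\prod_{i\leq k}\Lambda_i(u_i)\quad\text{for all }u.
\]
The map $(g_j)_{j\in\Jcal}$ is onto $(\X')^\Jcal$, so the $\Lambda_i$ determine the tensor product of the $\Lambda'_j$. As $\ip{\pi'}{\Lambda'_j}=1$, they determine each $\Lambda'_j$. Therefore
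\begin{equation}
|\Jcal|h'=H(\Lambda_1,\ldots,\Lambda_k)\leq\sum_iH(\Lambda_i)\leq kh+o(k), \label{ent}
\end{equation}
where the last step uses concavity of entropy and Lemma \ref{lem:post}. This proves $rh'\leq h$.

Assume now that $rh'=h$. Both inequalities in \eqref{ent} are then tight up to $o(k)$. The gap in the concavity step is the sum of the divergences of the laws of the $\Lambda_i$ from their average. These laws come from a finite list, so by Pinsker's inequality all but $o(k)$ of them equal the law of $\Lambda$.

Tightness of the first inequality says that $\TC(\Lambda_1,\ldots,\Lambda_k)=o(k)$. Apply Lemma \ref{lem:pieces}, with the identity channel and the roles of $i$ and $j$ exchanged, to the sums
\[
\log\Lambda_i=\sum_{j\in\Ncal_i}\log\Gamma_{ji},\qquad\Gamma_{ji}\triangleq\kappa_{ji}(\cdot,\tilde Y_j).
\]
The lemma deletes $o(k)$ indices $i$, each of which lies in boundedly many $\Ical_j$. Hence, for all but $o(k)$ indices $j$, the vectors $\Gamma_{ji}$, $i\in\Ical_j$, are independent.

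\emph{Step 3: additive invariants.} For a real $m\times m$ matrix $\lambda$ and a positive random vector $\Gamma$ indexed by $\X$, define
\[
\Psi_\lambda(\Gamma)=\log\E\prod_{s,t\leq m}\Gamma^{(t)}\big(A^{(s)}\big)^{\lambda_{st}}.
\]
Here the $A^{(s)}$ have law $\pi$, the $\Gamma^{(t)}$ are copies of $\Gamma$, and all are independent. Define $\Psi'_\lambda$ in the same way on $\X'$ with $\pi'$.

For fixed $i$, the factors $\Gamma_{ji}$ of $\Lambda_i$ are independent. They depend on $A^{(s)}$ through the independent r.v.'s $\xi_{ji}(A^{(s)})$. Hence
\[
\Psi_\lambda(\Lambda_i)=\sum_{j\in\Ncal_i}\Psi_\lambda(\Gamma_{ji}).
\]
For fixed $j$, generate the samples from $\pi'$ by applying $g_j$ to independent copies of $A^k$. Whenever the $\Gamma_{ji}$, $i\in\Ical_j$, are independent, \eqref{fact} gives
\[
\Psi'_\lambda(\Lambda')=\sum_{i\in\Ical_j}\Psi_\lambda(\Gamma_{ji}).
\]
For fixed $\lambda$, all these terms are uniformly bounded. Summing over the pairs $(j,i)$ in both orders gives $k\Psi_\lambda(\Lambda)=n\Psi'_\lambda(\Lambda')+o(k)$. Thus
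\begin{equation}
\Psi_\lambda(\Lambda)=r\,\Psi'_\lambda(\Lambda')\quad\text{for all $m$ and }\lambda. \label{psi}
\end{equation}

\emph{Step 4: reconstruction.} Let $F_1(z)=\sum_{x,y}\pi(x)\omega(y)K(x,y)^z$, and let $F_2$ be the same function for $W'$. For $m=1$, \eqref{psi} says that $\log F_1=r\log F_2$ on $\mathbb R$. The logarithmic derivatives of these entire functions are then proportional, with factor $r$, on all of $\mathbb C$. The function $F_2$ has a complex zero. Otherwise, Hadamard's factorization theorem would make $\log F_2$ affine and $K'$ constant on the active inputs, contradicting $C'>0$. Comparing residues at this zero shows that $r$ is rational.

Let $r=b/a$. The law of $\Lambda$ is unchanged on passing to the core, so now let $K$ and $K'$ be the kernels of the cores. Form the infinite array $\big(K^{\otimes a}(X^{(s)},Y^{(t)})\big)_{s,t\geq1}$, where $X^{(s)}\sim\pi^{\otimes a}$ and $Y^{(t)}\sim\omega^{\otimes a}$ are all independent. The logarithms of its top-left $m\times m$ entries have cumulant generating function $a\Psi_\lambda(\Lambda)$. By \eqref{psi}, the array has the same law as the one built from $K'^{\otimes b}$.

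The matrix $K$ has distinct rows and distinct columns. So does $K^{\otimes a}$, since each row of $K$ has $\omega$-mean one and each column has $\pi$-mean one. Almost surely, removing repeated rows and columns from the array leaves $K^{\otimes a}$ up to permutations, and the columns occur with limiting frequencies $\omega^{\otimes a}$. Multiplying each column by its frequency recovers $(W^\circ)^{\otimes a}$ up to isomorphism. The same procedure recovers $(W'^\circ)^{\otimes b}$ from the second array. This proves \eqref{iso}.
\end{IEEEproof}

\section{Conclusions}

For TACI, a noisy channel is summarized by its capacity. We have shown that, for general hypotheses with the same marginals, the optimal T2-EEs of a regular channel determine its whole core. Regular channels with all inputs active are thereby classified up to equivalence, at any pair of bandwidth ratios. The tests used in the proof may have large alphabets, and we give no bound on their size or on the gap between the exponents. It remains open to characterize the order $\succeq$ itself, and to classify channels with zero entries or with several capacity-achieving input distributions.

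\appendices

\section{Changing the Bandwidth Ratio}\label{app:scale}

\begin{lemma}\label{lem:scale}
Let $W,W'$ have positive entries, and let $(W',r\tau)\succeq(W,\tau)$. Then $(W',rN)\succeq(W,N)$ for every $N\geq\tau$.
\end{lemma}
\begin{IEEEproof}
We first extend the assumed inequality to pairs $(P,Q)$ with equal marginals of full support, in which $Q$ may have zeros. Define $\theta$ for these by \eqref{theta}. Let $Q_\delta=(1-\delta)Q+\delta P_UP_V$, so that $(P,Q_\delta)$ is a test. Since $Q_\delta\geq(1-\delta)Q$, its exponent exceeds that of $(P,Q)$ by at most $-\log(1-\delta)$. For a fixed encoder and a positive channel, the divergence is continuous at $\delta=0$. So the exponents converge as $\delta\downarrow0$, and the inequality extends.

Given a test $T$ and $0<\gamma\leq1$, form $T_\gamma$ by replacing both $U$ and $V$ by a common blank symbol with probability $1-\gamma$, under both hypotheses. We claim that
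\begin{equation}
\theta_W(T_\gamma,\tau)=\gamma\,\theta_W(T,\tau/\gamma). \label{dilute}
\end{equation}
Let $\Theta(k,n)$ be the largest divergence for $T$ with $k$ samples and $n$ channel uses. It is nondecreasing in both arguments, superadditive, and at most $n\max d$. In particular, $\Theta(k,\lfloor\tau k\rfloor)/k\to\theta_W(T,\tau)$, and the same holds for $T_\gamma$.

Both terminals know the positions of the blanks, whose law does not depend on the hypothesis. So the largest divergence for $T_\gamma$ is $\E\,\Theta(\tilde k,n)$, where $\tilde k$ is binomial with parameters $k$ and $\gamma$. Put $n=\lfloor\tau k\rfloor$, $k_-=\lfloor(\gamma-\delta)k\rfloor$ and $k_+=\lceil(\gamma+\delta)k\rceil$. With probability tending to one, $k_-\leq\tilde k\leq k_+$, and then
\[
\Theta(k_-,\lfloor\tau k_-/\gamma\rfloor)\leq\Theta(\tilde k,n)\leq k_+\theta_W(T,\tau/\gamma).
\]
Dividing by $k$ and letting $k\to\infty$ and then $\delta\downarrow0$ proves \eqref{dilute}. The lemma follows by applying \eqref{dilute} to both channels with $\gamma=\tau/N$.
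\end{IEEEproof}

\section{Nearly Additive Functions with Finitely Many Values}\label{app:fkn}

The following is a variant of the Friedgut--Kalai--Naor theorem \cite{FKN}; see \cite{JOW} for general product spaces. We include a proof of the form that we need.

\begin{lemma}\label{lem:fkn}
Let $\pi>0$ be a distribution on $\X$, and let $\mathcal A\subset\mathbb R$ be finite with $|\mathcal A|\geq2$. There are positive constants $m_0,\epsilon_0,c$, depending only on $\pi$ and $\mathcal A$, with the following property. If $\phi:\X^k\to\mathcal A$ satisfies $\epsilon\triangleq\|\phi-\E\phi-\phi^{(1)}\|^2\leq\epsilon_0$, then $\Pr(\phi\neq g)\leq c\epsilon$ for some $g:\X^k\to\mathcal A$ that is a constant plus a sum of functions of at most $m_0$ single coordinates.
\end{lemma}
\begin{IEEEproof}
Write $\phi^{(1)}=\sum_i\zeta_i(A_i)$, and let $v_i=\E\zeta_i^2$ and $v_\Ecal=\sum_{i\in\Ecal}v_i$. Let $\Delta$ be the smallest gap in $\mathcal A$. Obtain $\tilde A^k$ from $A^k$ by resampling the coordinates in $\Ecal$, and put $Z=\sum_{i\in\Ecal}(\zeta_i(A_i)-\zeta_i(\tilde A_i))$. Then $\E Z^2=2v_\Ecal$. Since $\zeta_i^2\leq v_i/\min\pi$, we also have $\E Z^4\leq c_1v_\Ecal^2$, where $c_1$ depends only on $\pi$.

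The difference $\phi(A^k)-\phi(\tilde A^k)$ has mean squared distance at most $4\epsilon$ from $Z$. It is either zero or at least $\Delta$ in modulus, so its distance from $Z$ is at least $|Z|$ when $|Z|\leq\Delta/2$. Hence $4\epsilon\geq2v_\Ecal-4c_1v_\Ecal^2/\Delta^2$. With $v_*=\Delta^2/(4c_1)$, this gives
\begin{equation}
v_\Ecal\leq v_*\ \Longrightarrow\ v_\Ecal\leq4\epsilon. \label{gap}
\end{equation}
Let $\Ical=\{i:v_i>v_*\}$. Its size is at most $m_0\triangleq\lceil\max_{z\in\mathcal A}z^2/v_*\rceil$. Assume that $8\epsilon\leq v_*$. By \eqref{gap}, each $i\notin\Ical$ has $v_i\leq4\epsilon$. Adding these indices one at a time and applying \eqref{gap} at each step gives $v_{\Ical^c}\leq4\epsilon$.

Thus $\phi_0=\E\phi+\sum_{i\in\Ical}\zeta_i$ satisfies $\|\phi-\phi_0\|^2\leq5\epsilon$. Let $g$ be $\phi_0$ rounded to a nearest point of $\mathcal A$. Then $\|g-\phi_0\|^2\leq5\epsilon$, and so $\Pr(\phi\neq g)\leq20\epsilon/\Delta^2$. Up to the names of the coordinates, there are finitely many $\mathcal A$-valued functions of at most $m_0$ coordinates. Those that are not additive lie at a positive distance from the additive functions. So $g$ is additive if $\epsilon_0$ is small enough.
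\end{IEEEproof}

\section{Nearly Independent Sums Have Independent Summands}\label{app:pieces}

\begin{lemma}\label{lem:pieces}
Let $R_1,R_2,\ldots$ be i.i.d.\ on a finite set $\mathcal R$. For $j$ in a finite set $\Jcal$, let $Z_j=\sum_{i\in\Ical_j}\xi_{ji}(R_i)$, where $|\Ical_j|\leq m$ and the $\xi_{ji}$ belong to a fixed finite set of functions from $\mathcal R$ to a real vector space. Let $\tilde Z_\Jcal$ be the output, on input $Z_\Jcal$, of a DMC with linearly independent rows. Then one can delete at most $c\,\TC(\tilde Z_\Jcal)$ indices from $\Jcal$ so that the remaining r.v.'s $\xi_{ji}(R_i)$ are mutually independent. The constant $c$ depends only on $m$, the law of $R_1$, the set of functions and the DMC.
\end{lemma}
\begin{IEEEproof}
Set $\xi_{ji}=0$ for $i\notin\Ical_j$. Call $\Bcal\subseteq\Jcal$ \emph{bad} if, for some $i$, the family $(\xi_{ji}(R_i))_{j\in\Bcal}$ is dependent while all its proper subfamilies are independent. The members of such a family are non-constant. At most $\log_2|\mathcal R|$ non-constant functions of $R_i$ can be independent, so $|\Bcal|\leq1+\log_2|\mathcal R|$.

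We claim that $\tilde Z_\Bcal$ is dependent whenever $\Bcal$ is bad. Suppose that it is independent. Tensor powers of the channel are injective on input distributions, so $Z_\Bcal$ is independent too. The values of the functions $\xi$ generate a group isomorphic to some $\mathbb Z^s$. The probability generating function of $Z_\Bcal$ is therefore a Laurent polynomial, with one block of $s$ variables for each $j\in\Bcal$. By independence, it is a product of Laurent polynomials in single blocks. By unique factorization, so is each of its divisors. But it is also the product over $i$ of the generating functions of $(\xi_{ji}(R_i))_{j\in\Bcal}$. Each of these families is thus independent, so $\Bcal$ is not bad.

Up to the names of the indices, a bad set has finitely many possible configurations. Hence $\TC(\tilde Z_\Bcal)\geq c_0>0$ for all bad $\Bcal$. Take a maximal collection of disjoint bad sets. It has at most $\TC(\tilde Z_\Jcal)/c_0$ members. After their union is deleted, no bad set remains, so for each $i$ the remaining $\xi_{ji}(R_i)$ are independent. Independence of the $R_i$ completes the proof.
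\end{IEEEproof}

\end{document}
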